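# On Incomplete Learning and a Square-Root Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a decision maker who estimates the slope of a linear response by least squares and always acts as though the current estimate were exact. The main theorem of Keskin and Zeevi (2018) says that, with positive probability, these estimates converge to an uninformative value other than the true slope. We give a short, direct proof. Once enough information has been collected, the truncated square root of the absolute least squares score at the uninformative value is a supermartingale. This follows from one Taylor expansion, and the theorem then follows from the maximal inequality. The same proof covers every bounded parameter sequence and every centered noise distribution with finite variance and full support.

**Keywords:** Certainty equivalence, incomplete learning, least squares, supermartingale, stabilization by noise.

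## 1 Introduction

### 1.1 Background and overview of contribution

**Background and motivation.** A seller who learns about demand from sales data also chooses the prices that generate those data. If each decision is optimized for the latest estimate, an unlucky estimate may call for a decision that reveals almost nothing, and the error may never be corrected. Keskin and Zeevi (2018), hereafter KZ, study this *incomplete learning* in a linear-Gaussian model with unrestricted controls. Their main result, Theorem 1, asserts that it has positive probability in a static environment. They derive it from the proof of their Theorem 2, which treats a class of boundedly fluctuating environments.

**Overview of main results.** We prove both theorems by one argument, under weaker hypotheses (see Theorem 1 and Corollary 1). The argument follows a single process $Z_t$: the deviation of the estimate from the uninformative value, multiplied by the cumulative information. The first noise term can make the information large, and the second can make $Z_2$ small. From then on $|Z_t|^{1/2}$ does not increase in conditional mean while it is small (see Lemma 1), so $Z_t$ stays bounded with positive probability. Whenever $Z_t$ is bounded, the estimates converge to the uninformative value.

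The proof needs no law of large numbers, no argument by contradiction, and none of the auxiliary results of KZ.

**Conventions and organization of the paper.** Numbered statements of KZ refer to their version of November 17, 2017. Section 2 sets up the model, §3 states and explains the results, and §4 compares the two proofs. Appendix A contains the whole proof of the main theorem. Appendix B proves a side result that is used only in the comparison.

### 1.2 Origins of the argument and related literature

Lai and Robbins (1982) showed that iterated least squares can leave the control stuck at the boundary of its feasible set, and den Boer and Zwart (2014) obtained a pricing analogue. The model of KZ has no boundary, so one must explain why an interior point attracts the estimates.

Our explanation is stabilization by multiplicative noise, a classical effect (see Khasminskii 2012). The closest precedent for our technique is Appleby, Berkolaiko and Rodkina (2009). They prove stability of scalar stochastic difference equations by expanding a small positive power of the absolute solution to second order (Theorems 5 and 6 of their arXiv version). Lemma 1 below is a variant of their computation. We prove it from scratch, without their conditions on third moments and densities. Confining a process by a supermartingale inequality is also standard (Kushner 1967), as is the plan of first reaching an attracting region and then staying in it (see, e.g., Benaïm 1999). Our contribution is to choose a variable in which these ideas settle the problem of KZ in a few lines.

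Recently, Kaji, Kandori and Yamamoto (2026a,b) proved incomplete learning results for a Bayesian decision maker with an unknown intercept and slope, a Gaussian prior, and a compact action interval. They describe a closely related mechanism: at high precision, the gap between the current action and the average past action evolves multiplicatively and contracts. Their theorems concern that two-parameter model, and we do not use them.

## 2 Problem Formulation

### 2.1 The model and preliminaries

**Responses.** A control $x_t\in\mathbb R$ produces the response

$$y_t=\theta_t x_t+\epsilon_t\quad\text{for } t=1,2,\ldots, \tag{2.1}$$

where $\{\theta_t\}$ is a deterministic real sequence unknown to the decision maker. The noise terms $\epsilon_t$ are independent and identically distributed, with mean zero, variance $\sigma^2\in(0,\infty)$, and support $\mathbb R$. The linear-Gaussian model of KZ is the case $\epsilon_t\sim\text{Normal}(0,\sigma^2)$. We write $\mathcal F_t=\sigma(\epsilon_1,\ldots,\epsilon_t)$.

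**The certainty-equivalence policy.** The first control $x_1$ is deterministic. It is nonzero, as it must be for the first estimate to be defined. Let $J_t=\sum_{s=1}^t x_s^2$ be the cumulative information, and let $J_\infty=\lim_{t}J_t$. For $t\ge1$ the policy sets

$$\hat\theta_{t+1}=\frac1{J_t}\sum_{s=1}^t x_sy_s, \qquad\text{[estimation]} \tag{2.2}$$

$$x_{t+1}=\psi(\hat\theta_{t+1}). \qquad\text{[control]} \tag{2.3}$$

Thus $x_{t+1}$ is $\mathcal F_t$-measurable, while $\epsilon_{t+1}$ is independent of $\mathcal F_t$.

**Definition (admissible control functions)** *The class $\Psi$ consists of the differentiable monotone functions $\psi:\mathbb R\to\mathbb R$ with $\ell\le|\psi'|\le L$ everywhere, for some constants $0<\ell\le L<\infty$.*

### 2.2 The uninformative estimate

Each $\psi\in\Psi$ has exactly one zero $\zeta$, and the mean value theorem gives

$$\ell\,|\vartheta-\zeta|\;\le\;|\psi(\vartheta)|\;\le\;L\,|\vartheta-\zeta|\quad\text{for all }\vartheta\in\mathbb R. \tag{2.4}$$

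The estimate $\zeta$ leads to the control $0$, whose response is pure noise. Following KZ, we call $\zeta$ the *uninformative estimate*. We speak of *incomplete learning* when $\mathbb P\{\hat\theta_t\to\zeta\}>0$ although $\theta_t\not\to\zeta$.

## 3 Incomplete Learning in the Linear Model

### 3.1 Formulation and intuition

Put $b_t=\theta_t-\zeta$, and define the least squares score at $\zeta$ by

$$Z_t\;=\;\sum_{s=1}^t x_s(y_s-\zeta x_s)\;=\;J_t\,(\hat\theta_{t+1}-\zeta). \tag{3.1}$$

By (2.1), (2.3) and (2.4),

$$Z_{t+1}=Z_t+x_{t+1}\epsilon_{t+1}+b_{t+1}x_{t+1}^2
\qquad\text{and}\qquad
|x_{t+1}|\le \frac{L}{J_t}\,|Z_t|. \tag{3.2}$$

**Example 1: A static environment.** *The first example of KZ has $\theta_t=2.5$ and $\psi(\vartheta)=\vartheta-1$. Here $\zeta=1$ and $x_{t+1}=Z_t/J_t$, so*

$$Z_{t+1}=Z_t\left(1+\frac{\epsilon_{t+1}}{J_t}+\frac{1.5\,Z_t}{J_t^2}\right).$$

To see what this recursion does when $J_t$ is large, recall that $|1+v|^{1/2}\approx1+v/2-v^2/8$ for small $v$. The expected relative change in $|Z_t|^{1/2}$ is then roughly $(0.75\,Z_t-\sigma^2/8)/J_t^2$. The first term is the pull of the true parameter, and it vanishes with $Z_t$. The second comes from the noise and does not vanish, so it dominates near zero. The next lemma makes this calculation rigorous.

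**Lemma 1 (square-root inequality)** *Let $\epsilon$ have mean zero and variance $\sigma^2\in(0,\infty)$, and let $0\le B<\infty$. There exists $\delta>0$ such that*

$$\mathbb E\,\big|z+x\epsilon+bx^2\big|^{1/2}\;\le\;|z|^{1/2}$$

*for all real $z,x,b$ with $|z|\le\delta$, $|x|\le\delta|z|$ and $|b|\le B$.*

### 3.2 Static and boundedly changing environments

By (3.2), the condition $|x_{t+1}|\le\delta|Z_t|$ holds as soon as $J_t\ge L/\delta$. Since information never decreases, it then holds forever. This leads to the main result.

**Theorem 1 (convergence to the uninformative estimate)** *Let $\psi\in\Psi$, and let $\{\theta_t\}$ be bounded. Then the estimates generated by (2.2–2.3) satisfy $\mathbb P\{\hat\theta_t\to\zeta\}>0$.*

The following special cases are immediate, because in each of them $\{\theta_t\}$ is bounded and does not converge to $\zeta$.

**Corollary 1 (Theorems 1 and 2 of KZ)** *In the linear-Gaussian model, incomplete learning occurs for every $\psi\in\Psi$ in each of these environments:*

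(i) *$\theta_t=\theta\ne\zeta$ for all $t$;*

(ii) *$\zeta-\kappa_1\le\theta_t\le\zeta+\kappa_2$ for all $t$, and $\theta_t\ge\zeta+\kappa_0$ for all large $t$, where $\kappa_1>0$ and $0<\kappa_0<\kappa_2$.*

### 3.3 How the estimates approach their limit

One might hope for an even simpler proof in which the estimates are trapped on the side of $\zeta$ away from the true parameter. The next result shows that there is no such trap, which is why we control only the magnitude of $Z_t$.

**Proposition 1 (no one-sided trap)** *Let $\psi\in\Psi$ and $\theta_t=\theta\ne\zeta$ for all $t$, and suppose the noise has a density. Almost surely, either $\hat\theta_t\to\theta$, or $\hat\theta_t-\zeta$ changes sign infinitely often. In particular,*

$$\mathbb P\big\{(\theta-\zeta)(\hat\theta_t-\zeta)\le0\text{ for all }t\ge2\big\}=0.$$

## 4 Concluding Remarks

**Comparison with the antecedent proof.** KZ suppose, for a contradiction, that $J_\infty=\infty$ almost surely. They use a square-integrability argument and the strong law for martingales to locate the estimates at large times. They then build path-dependent thresholds $\gamma_t$ for the running averages of the noise and apply the classical strong law. Finally, a two-sided induction, their (B.11)–(B.16), confines the estimates to an interval on one side of $\zeta$. The signs of $x_1$ and $\theta-\zeta$ are treated as separate cases. Lemma 1 and the maximal inequality replace all of this. We share with their argument only the observation that $J_\infty<\infty$ forces $x_t\to0$.

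The present proof also avoids a step that we could not verify. KZ infer that their confining event has positive probability from the fact that the threshold inequalities hold for all large $t$. But the event also restricts the early noise terms, and the later thresholds depend on those terms. By Proposition 1, the confinement in fact has probability zero in the static case. This does not itself refute a step taken under a hypothesis that is to be contradicted, but it shows that their construction cannot be made direct.

**Scope.** The proof of Theorem 1 uses only the measurability of $\psi$ and the bounds (2.4), so it applies to control functions that are neither differentiable nor monotone. We have not revisited the separate results of KZ on unboundedly drifting parameters, nonlinear responses, or limited memory.

## Appendix A: Proof of the Main Theorem

**Proof of Lemma 1.** Define $h:\mathbb R\to\mathbb R$ by

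$$|1+v|^{1/2}=1+\frac v2+v^2h(v),\qquad h(0)=-\frac18 .$$

The function $h$ is continuous (at $0$ by Taylor's theorem) and tends to $0$ as $|v|\to\infty$, so it is bounded. For real $a$ and $c$, substitute $v=a(\epsilon+ac)$ and use $\mathbb E\epsilon=0$ to get

$$\mathbb E\,\big|1+a(\epsilon+ac)\big|^{1/2}
=1+a^2\left\{\frac c2+\mathbb E\Big[(\epsilon+ac)^2\,h\big(a(\epsilon+ac)\big)\Big]\right\}. \tag{A.1}$$

As $(a,c)\to(0,0)$, the expression in braces tends to $-\sigma^2/8<0$ by dominated convergence, with dominating variable $(|\epsilon|+1)^2\sup|h|$. Hence there is $\delta>0$ such that (A.1) is at most $1$ whenever $|a|\le\delta$ and $|c|\le B\delta$.

Let $z,x,b$ be as in the lemma. If $z=0$, then $x=0$ and the claim is trivial. Otherwise $a=x/z$ and $c=bz$ satisfy the bounds above, and

$$z+x\epsilon+bx^2=z\,\big(1+a(\epsilon+ac)\big).$$

The claim follows on multiplying (A.1) by $|z|^{1/2}$. ■

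**Proof of Theorem 1.** Take $\delta$ from Lemma 1 with $B=\sup_t|b_t|$, and set

$$A=\{x_2^2\ge L/\delta\}\in\mathcal F_1,\qquad V_t=\min\big\{1,\,(|Z_t|/\delta)^{1/2}\big\}.$$

**Step 1: Make the information large and the score small.** By (2.4), $|x_2|\ge\ell\,|b_1+\epsilon_1/x_1|$. Since $\epsilon_1$ is unbounded, $\mathbb P\{A\}>0$. On $A$ we have $x_2\neq0$, so conditionally on $\mathcal F_1$ the variable $Z_2=Z_1+b_2x_2^2+x_2\epsilon_2$ has support $\mathbb R$. Thus $\mathbb P\{|Z_2|<\delta\mid A\}>0$, and

$$\mathbb E[V_2\mid A]<1. \tag{A.2}$$

**Step 2: Keep the score small.** On $A$, for every $t\ge2$ we have $J_t\ge x_2^2\ge L/\delta$, so $|x_{t+1}|\le\delta|Z_t|$ by (3.2). If $|Z_t|\le\delta$, then Lemma 1, applied conditionally on $\mathcal F_t$ to the recursion (3.2), gives

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\;\le\;\delta^{-1/2}\,\mathbb E\big[|Z_{t+1}|^{1/2}\,\big|\,\mathcal F_t\big]\;\le\;\delta^{-1/2}|Z_t|^{1/2}\;=\;V_t .$$

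If $|Z_t|>\delta$, then $V_{t+1}\le1=V_t$. So $\{V_t,\,t\ge2\}$ is a nonnegative supermartingale under $\mathbb P\{\,\cdot\mid A\}$.

By the maximal inequality (Ville 1939), the probability that a nonnegative supermartingale ever reaches $1$ is at most its initial mean. With (A.2), this gives

$$\mathbb P\big\{|Z_t|\ge\delta\text{ for some }t\ge2\,\big|\,A\big\}\;\le\;\mathbb E[V_2\mid A]\;<\;1 .$$

Therefore $\{Z_t\}$ is bounded with positive probability.

**Step 3: Deduce convergence.** Fix a sample path on which $\{Z_t\}$ is bounded. If $J_\infty=\infty$, then $\hat\theta_{t+1}-\zeta=Z_t/J_t\to0$. If $J_\infty<\infty$, then $x_t\to0$, and (2.4) gives $|\hat\theta_t-\zeta|\le|x_t|/\ell\to0$. In both cases $\hat\theta_t\to\zeta$. ■

## Appendix B: Proof of Proposition 1

**Case 1: $J_\infty=\infty$.** Let $M_t=\sum_{s=1}^tx_s\epsilon_s$, so that $\hat\theta_{t+1}=\theta+M_t/J_t$. Since $|x_{t+1}|\le L(|\theta-\zeta|+|M_t|/x_1^2)$, induction shows that $\{M_t\}$ is a square-integrable martingale. Its predictable quadratic variation is $\langle M\rangle_t=\sigma^2J_t$. The strong law for such martingales states that $M_t/\langle M\rangle_t\to0$ almost surely on $\{\langle M\rangle_\infty=\infty\}$ (Williams 1991, §12.14). Hence $\hat\theta_t\to\theta$ almost surely in this case.

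**Case 2: $J_\infty<\infty$.** Because the noise has a density, $Z_1\ne0$ almost surely. If $Z_t\neq0$, then $x_{t+1}\ne0$ by (2.4), and so $Z_{t+1}\ne0$ almost surely. We may therefore write, for all $t$,

$$\frac{Z_{t+1}}{Z_t}=1+a_t\big(\epsilon_{t+1}+(\theta-\zeta)x_{t+1}\big),\qquad a_t=\frac{x_{t+1}}{Z_t}. \tag{B.1}$$

If $\psi$ is increasing, then $a_t\ge\ell/J_\infty>0$ for all $t$. Moreover $x_t\to0$, and $\liminf_t\epsilon_t=-\infty$ almost surely. So the ratio (B.1) is negative infinitely often. If $\psi$ is decreasing, the same follows from $a_t\le-\ell/J_\infty$ and $\limsup_t\epsilon_t=\infty$. Since $\hat\theta_{t+1}-\zeta$ has the sign of $Z_t$, it changes sign infinitely often.

In either case $(\theta-\zeta)(\hat\theta_t-\zeta)>0$ for some $t\ge2$, which proves the last assertion. ■
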